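\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Jscr}{\mathcal J}
\newcommand{\ind}{\mathbf 1}

\title{A Short Proof of the $2+\Delta$ Bound for Greedy\\ Non-Preemptive Scheduling of Jobs with Decaying Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite set of jobs, all available at the outset, is served without preemption on identical processors. The service times $\sigma_j$ are independent with finite means, and each job pays a non-negative reward that is non-increasing in its completion time. Chan and Bambos showed that, from every state, scheduling greedily by expected reward per unit of expected service time is within a factor $2+\Delta$ of the best non-anticipating policy, where $\Delta=E[\max_j\sigma_j]/\min_jE[\sigma_j]$.

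We prove this theorem by one charging argument, in which the two policies are run on independent copies of the service times. The proof needs no induction, no auxiliary policy and no property of the optimal policy. A variant recovers the known factor $2$ for identically distributed service times. A three-job example shows that the factor $2+\Delta$ is best possible for every $\Delta>1$.
\end{abstract}

\section{Introduction}

Suppose that finitely many jobs wait for a pool of identical processors. A job, once started, holds its processor for a random time, and the later it finishes the less it pays. The scheduler knows the distributions of the service times but not their values, and wants to collect as much as possible in expectation. The \emph{greedy} policy fills the free processors with the jobs that currently offer the most expected reward per unit of expected service time. The main theorem of Chan and Bambos \cite[Theorem~2]{CB} states that no policy earns more than $2+\Delta$ times as much, where
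\begin{equation}\label{eq:delta}
\Delta=\frac{E[\sigma_{\max}]}{\min_j E[\sigma_j]},\qquad \sigma_{\max}=\max_j\sigma_j .
\end{equation}

We give a direct proof, in which each term of $1+1+\Delta$ has a meaning. When the greedy policy starts a job $k$, a competitor can do three things. It can serve $k$ itself, then or later. It can serve other waiting jobs on the same processor while $k$ is running. Finally, it can let the last of those jobs run on past the end of $k$. In expectation these are worth at most $1$, $1$ and $\Delta$ times the greedy reward from $k$.

\subsection{Applications}

The model was proposed for patients whose condition worsens while they wait, for delay-sensitive packets, and for perishable goods \cite{CB,MCB}. These settings call for general decay curves, general service distributions and several servers. We keep all of this generality, and we allow initial states in which some servers are already busy.

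\subsection{Literature Review}

The proof in \cite{CB} is an induction on the number of waiting jobs. It rests on four lemmas about optimal scheduling: extra jobs cannot hurt; idling cannot help; changing which rewardless ``replica'' job blocks a processor has bounded cost; and serving a job on a virtual machine cannot hurt. Each lemma is proved by building a policy that imitates an optimal one. Our proof uses none of them. Master, Chan and Bambos \cite[Theorem~4]{MCB} state the same bound, calling the policy \emph{rate greedy}, and leave open whether it is tight. Their proofs are in an appendix that we have not examined, and we know of no other proof of the bound. For preemptive service, a factor $2$ is due to Chan and Farias \cite{CF}.

Our ingredients are classical. For unit-length packets with deadlines, the greedy rule loses at most a factor $2$ \cite{Hajek,Kesselman}. The standard proof charges each packet of the optimal schedule either to itself or to the packet that the greedy rule sends in the same slot, and we use the same rule. Allowing for one overhanging job is familiar from the density rule for the knapsack problem. The independence of a job's start time and its own service time is a basic tool of stochastic scheduling; see M\"ohring, Schulz and Uetz \cite{MSU}. Xu, Ghuge and Perez-Salazar \cite{XGP} combine coupling with charging to get a factor $2$ for one server, i.i.d.\ service times and randomly expiring jobs. Section~\ref{sec:special} follows that pattern.

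What we add is the observation that the packet argument extends to unequal random service times on several processors. The charging does not require the two schedules to use the same service times for the waiting jobs. Taking them independent makes every expectation in the proof factor into a product.

\subsection{Summary of Results}

Section~\ref{sec:model} states the model and its two assumptions, which are in force throughout. Section~\ref{sec:greedy} defines the greedy policy, shows that its loss can approach $2+\Delta$ for each $\Delta>1$ (Example~\ref{ex:tight}), and proves the $2+\Delta$ bound (Theorem~\ref{th:main}). Section~\ref{sec:special} treats identically distributed service times, and Section~\ref{sec:conc} concludes. No cited result is used in any proof.

\section{Model Formulation}\label{sec:model}

The model is that of \cite{CB}. There is a finite set $\Jscr$ of jobs, there are $N$ identical processors, and time is divided into slots. If job $j$ starts in slot $u$, it occupies one processor in slots $u,\dots,u+\sigma_j-1$ and earns $w_j(u+\sigma_j)$.

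\begin{assumption}\label{as:sigma}
The service times $\sigma_j$ are independent, take values in $\{1,2,\dots\}$, and have finite means $\mu_j=E[\sigma_j]$. They do not depend on when or where the jobs run.
\end{assumption}

Finite means are needed for $\Delta$ to be a finite number.

\begin{assumption}\label{as:reward}
Each reward function $w_j$ is non-negative and non-increasing.
\end{assumption}

The \emph{state} records which jobs are finished, which are waiting, and which are in service, where and since when. At the beginning of each slot, a \emph{policy} chooses a matching, possibly empty, between waiting jobs and free processors. Policies are non-anticipating: the choice may depend only on what has been observed so far.

Fix a time $t$ and a state $s$, and let $W$ be the set of jobs waiting in $s$. Their service times have their original distributions, and are independent of one another and of the residual times of the jobs in service. Under a policy $\pi$, let $t_j\ge t$ be the start time of $j\in W$. If $j$ is never started, put $t_j=\infty$ and $w_j(\infty)=0$. As in \cite{CB}, a reward is booked when its job starts, so the reward-to-go and its optimal value are
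\[
J^\pi_t(s)=E\Big[\sum_{j\in W}w_j(t_j+\sigma_j)\Big],\qquad J^*_t(s)=\sup_\pi J^\pi_t(s).
\]
Counting also the jobs in service in $s$ would add the same non-negative constant to the value of every policy, which preserves both theorems below.

\section{The Greedy Heuristic and Its Efficiency Loss}\label{sec:greedy}

The \emph{reward rate} of job $j$ in slot $u$ is
\[
r_j(u)=\frac{E[w_j(u+\sigma_j)]}{\mu_j},\qquad r_j(\infty)=0 .
\]
This is a deterministic function of $u$. By Assumption~\ref{as:reward}, it is non-negative and non-increasing.

In each slot $u$, the greedy policy chooses a matching that maximizes the sum of $r_j(u)$ over the jobs it starts, with ties broken arbitrarily. Its reward-to-go is $J^g_t(s)$. If it leaves job $j$ waiting in slot $u$, then:
\begin{itemize}
\item[(G1)] every job $k$ that it starts in slot $u$ has $r_k(u)\ge r_j(u)$;
\item[(G2)] if $r_j(u)>0$, no processor is idle in slot $u$.
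\end{itemize}
Otherwise, replacing $k$ by $j$, or adding $j$, would increase the sum.

\subsection{Sub-optimality of the Greedy Policy}

Example~1 of \cite{CB} exhibits a loss of about $1+\Delta$. In the next example the competitor makes full use of all three options listed in the introduction. It is not needed for the upper bound.

\begin{example}[Tightness]\label{ex:tight}
Fix a real $D>1$ and a positive integer $m$ with $Dm\ge m+2$. At time $0$, one free processor faces three waiting jobs:
\[
\begin{array}{c|l|l}
j&\sigma_j&w_j(u)\\ \hline
1&m&m\,\ind_{\{u\le m\}}\\
2&\lfloor Dm\rfloor\text{ or }\lceil Dm\rceil,\text{ with mean }Dm&Dm\,\ind_{\{u\le m+\lceil Dm\rceil\}}\\
3&m+2&m+3
\end{array}
\]
Here $\sigma_{\max}=\sigma_2$, so $\Delta=D$. The initial rates are $1$, $1$ and $(m+3)/(m+2)$, so the greedy policy starts job~3. Job~1 then misses its deadline. So does job~2, because $m+2+\lfloor Dm\rfloor>m+\lceil Dm\rceil$. The order $1,2,3$ collects all three rewards in full. Hence
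\[
\frac{J^*_0(s)}{J^g_0(s)}=\frac{m+Dm+(m+3)}{m+3}\longrightarrow 2+D\qquad\text{as }m\to\infty .
\]
\end{example}

Thus for no $\Delta>1$ can the factor $2+\Delta$ be lowered. This answers the tightness question of \cite{MCB} for the rate greedy policy.

\subsection{The Greedy Heuristic is a $(2+\Delta)$-Approximation}

We need one identity. It says that, in expectation, a job is paid its starting rate for every slot that it runs.

\begin{lemma}[Rate Times Duration]\label{lem:rate}
For any policy $\pi$, with start times $t_j$,
\[
J^\pi_t(s)=\sum_{j\in W}\mu_j\,E[r_j(t_j)]=E\Big[\sum_{j\in W}\sigma_j\,r_j(t_j)\Big].
\]
\end{lemma}

\begin{proof}
Nothing observed before $j$ starts depends on $\sigma_j$, so $t_j$ is independent of $\sigma_j$. Given $t_j$, both $w_j(t_j+\sigma_j)$ and $\sigma_jr_j(t_j)$ therefore have conditional mean $\mu_jr_j(t_j)$.
\end{proof}

\begin{theorem}[Chan and Bambos]\label{th:main}
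Under Assumptions~\ref{as:sigma} and~\ref{as:reward}, for every time $t$ and state $s$,
\[
J^*_t(s)\le(2+\Delta)\,J^g_t(s).
\]
\end{theorem}

\begin{proof}
Run the greedy policy from $s$, with service times $\sigma_j$ and start times $t_j$. Independently of this run, draw $(\sigma'_j)_{j\in\Jscr}$ from the original joint distribution of the service times, and put $\sigma'_{\max}=\max_j\sigma'_j$. Run any policy $\pi$ from $s$, giving each $j\in W$ the service time $\sigma'_j$, and call its start times $t'_j$. Let the jobs already in service in $s$ finish at the same times in both runs.

Call $j\in W$ \emph{late} if $r_j(t_j)<r_j(t'_j)$. A late job has $t_j>t'_j$ and $r_j(t'_j)>0$. Consider the processor on which $\pi$ starts it. By (G2), in the greedy run that processor is serving some job $k$ in slot $t'_j$. We have $k\in W$, since a job in service in $s$ would block the processor in both runs. \emph{Charge $j$ to $k$.} Since $t_k\le t'_j<t_j$, monotonicity and (G1) give
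\begin{equation}\label{eq:rate}
r_j(t'_j)\le r_j(t_k)\le r_k(t_k).
\end{equation}
Under $\pi$, the jobs charged to $k$ run one at a time on a single processor. They all start in $[t_k,t_k+\sigma_k)$, so they all finish by $t_k+\sigma_k+\sigma'_{\max}$. Hence
\begin{equation}\label{eq:length}
\sum_{j\text{ charged to }k}\sigma'_j\le\sigma_k+\sigma'_{\max}.
\end{equation}
Now
\begin{align*}
J^\pi_t(s)&=E\Big[\sum_{j\in W}\sigma'_j\,r_j(t'_j)\Big]\\
&\le E\Big[\sum_{j\in W}\sigma'_j\,r_j(t_j)+\sum_{k\in W}(\sigma_k+\sigma'_{\max})\,r_k(t_k)\Big]\\
&=\sum_{k\in W}\big(2\mu_k+E[\sigma_{\max}]\big)\,E[r_k(t_k)]\\
&\le(2+\Delta)\,J^g_t(s).
\end{align*}
The first line is Lemma~\ref{lem:rate}. In the second, the first sum covers the jobs that are not late, and the other sum covers the late jobs by \eqref{eq:rate} and \eqref{eq:length}. The third line holds because $t_k$ is independent of each of $\sigma'_k$, $\sigma_k$ and $\sigma'_{\max}$. The last uses $E[\sigma_{\max}]\le\Delta\mu_k$, from \eqref{eq:delta}, and Lemma~\ref{lem:rate}. Taking the supremum over $\pi$ proves the theorem.
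\end{proof}

\section{A Special Case: Identically Distributed Service Times}\label{sec:special}

When all service times have the same distribution, the factor improves to $2$ \cite[Theorem~3]{CB}. In this case we give the two runs the same service times position by position, as in \cite{CB,XGP}. Each job then receives at most one charge.

\begin{theorem}[Chan and Bambos]\label{th:iid}
Under Assumptions~\ref{as:sigma} and~\ref{as:reward}, if the $\sigma_j$ are identically distributed, then $J^*_t(s)\le 2J^g_t(s)$ for every $t$ and $s$.
\end{theorem}

\begin{proof}
Run the greedy policy and any policy $\pi$ from $s$, with start times $t_j$ and $t'_j$. Again let the jobs in service in $s$ finish at the same times in both runs, and let $a_n\ge t$ be the time at which processor $n$ first becomes available. Independently, draw i.i.d.\ variables $X_{n,i}$ from the common service distribution. In both runs, give service time $X_{n,i}$ to the $i$th job of $W$ started on processor $n$. Every start uses a variable not yet observed in that run, so each run has the correct law.

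Define late jobs as before. Suppose that a late job $j$ is the $i$th job that $\pi$ starts on processor $n$. Then
\[
\tau:=a_n+X_{n,1}+\dots+X_{n,i-1}\le t'_j<t_j .
\]
In the greedy run, $j$ waits with positive rate in all of the slots $t,\dots,\tau$. By (G2), processor $n$ is not idle in any of them, so its $i$th job $k$ starts exactly at $\tau$. By (G1), $r_j(t'_j)\le r_j(\tau)\le r_k(t_k)$. Different late jobs have different pairs $(n,i)$, and hence different jobs $k$. Therefore
\[
\sum_{j\in W}r_j(t'_j)\le\sum_{j\in W}r_j(t_j)+\sum_{j\text{ late}}r_j(t'_j)\le 2\sum_{k\in W}r_k(t_k).
\]
Multiply by the common mean, take expectations and apply Lemma~\ref{lem:rate}.
\end{proof}

This also explains why Example~\ref{ex:tight} excludes $\Delta=1$. In that case $E[\sigma_{\max}]\le\mu_j$ for every $j$, so $\sigma_j=\sigma_{\max}$ almost surely and Theorem~\ref{th:iid} applies.

\section{Conclusion}\label{sec:conc}

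The $2+\Delta$ guarantee follows from two facts that hold on every sample path. A job that the greedy policy leaves waiting has no higher rate than the job chosen in its place. The work that a competitor starts on one processor during that job overruns it by at most one service time. Running the competitor on independent service times turns these facts into the bound in expectation, and Example~\ref{ex:tight} shows that the resulting constant is exact for every $\Delta>1$.

\end{document}
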